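# Last-Iterate Convergence of Parameter-Free Regret Matching⁺ Beyond Zero-Sum Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Regret Matching⁺ with a nondecreasing regret norm needs no step size, ignores the scale of the payoffs, and converges in the last iterate in two-player zero-sum matrix games. Its analysis relies on the players' regrets having a nonnegative weighted sum, which an arbitrarily small general-sum perturbation can destroy. We remove this requirement by adding a second parameter-free layer that matches regrets against linear deviations. In every extensive-form game with perfect recall, with any number of players, either the played profiles converge to the Nash equilibrium set or the players' total gain over their best fixed strategies diverges. The second case cannot occur in an *advice-neutral* game, one in which no linear correlated equilibrium pays any player more than she could earn by ignoring the mediator. In these games the squared Nash gaps are summable, the linear-swap regret is bounded, and an $\varepsilon$-Nash equilibrium can be computed in time polynomial in the game size and $\log(1/\varepsilon)$. On every two-player game tree, the class contains a general-sum neighborhood of almost every zero-sum game. It also contains games far from zero-sum, and games on which the single-layer dynamics provably fail.

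## 1 Introduction

Regret Matching⁺ (RM⁺) and its predictive version are the standard learners for solving zero-sum extensive-form games (Zinkevich et al., 2007; Tammelin, 2014; Farina et al., 2021). They have nothing to tune, and their play does not depend on the unit in which payoffs are measured. Their classical guarantees concern only the average strategy.

Guarantees for the strategy actually played are recent. Zhang et al. (2025) introduced a shift of the predicted regret vector that stops its norm from decreasing. Anonymous (2026), the starting point of this paper, proved that the resulting extragradient dynamics, IREG-PRM⁺, and an optimistic variant, IRO-PRM⁺, converge in the last iterate in every zero-sum matrix game. Sullins & Kash (2026) obtained related results, including for zero-sum extensive-form games with a full-reach equilibrium.

These proofs all use the same structural fact: some positively weighted sum of the players' external regrets is nonnegative. This fact is fragile. A rake, risk aversion, or a disagreement about chance probabilities turns a zero-sum game into a general-sum one. Cycling play can then give every player negative regret, and the convergence argument stops working. We show in Section 6 that convergence itself can fail.

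We prove last-iterate convergence under a condition that concerns only equilibria. Consider a mediator whose recommendations no player can improve by a linear transformation. We call the game *advice-neutral* if, for every such mediator, each player could do equally well without listening. Two-player zero-sum games are advice-neutral, and so is every sufficiently small general-sum perturbation of a generic one. So is finitely repeated Rock–Paper–Scissors with any tie payoff strictly between a loss and a win.

The proof must rule out profitable cycles without knowing their shape. Minimizing regret against linear deviations suggests itself, but the usual reduction plays the fixed point of a learned linear map. That point can jump when the map changes slightly, which makes the predictions useless. We instead damp the fixed-point equation toward the strategy of an increasing-regret learner. The fixed point becomes Lipschitz. The cost of damping is, up to lower-order terms, the players' total gain $D_T$ over their best fixed strategies, and the linear-swap regret is $\mathcal O(D_T^{3/4})$. In an advice-neutral game, $D_T$ is at most a constant times the linear-swap regret. Both quantities are therefore bounded.

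Our contributions are as follows. First, we give two parameter-free, scale-invariant dynamics and bound their cumulative squared Nash gap in terms of $D_T$ in every game (Theorem 5.1). Second, we deduce last-iterate convergence in all advice-neutral games (Theorem 5.2). Third, we characterize this class, show that it surrounds almost every zero-sum game on every two-player tree, and show that its equilibria can be approximated in polynomial time (Section 5.3). Finally, we exhibit advice-neutral games on which IREG-PRM⁺ and IRO-PRM⁺ do not converge.

## 2 Related Literature

**Last-iterate convergence in games.** Optimistic mirror descent converges in zero-sum extensive-form games (Lee et al., 2021). Extensions cover games with a nonnegative sum of regrets (Anagnostides et al., 2022a) and harmonic games (Legacci et al., 2024). Weak Minty conditions tolerate violations that are small relative to the step size (Diakonikolas et al., 2021). Advice-neutrality has no such smallness requirement. The closest predecessor of Theorem 5.1 is due to Anagnostides et al. (2022b): in bimatrix games, optimistic mirror descent either comes near a Nash equilibrium or produces negative external regret. The new feature here is that the linear-swap regret is simultaneously sublinear in that negative regret.

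There are two other routes to convergence. Regret testing converges in generic games by random search (Germano & Lugosi, 2007). When utilities are linear in the opponents' joint strategy and averages converge, the reduction of Cai et al. (2025) plays the running average. Our dynamics neither search nor average.

**Increasing-regret RM⁺.** The equal-norm shift and its analysis under a weighted Minty condition are due to Zhang et al. (2025). We use the self-bounding argument and the displacement estimates of Anonymous (2026); see also Sullins & Kash (2026). Li & Huang (2026) prove that IREG-PRM⁺ converges to a single equilibrium in zero-sum matrix games. Running RM⁺ on the cone over a sequence-form polytope follows Chakrabarti et al. (2024). Table 1 compares the guarantees.

Table 1: Last-iterate guarantees.

| Dynamics | Parameter-free and scale-invariant | Games |
|---|---|---|
| Optimistic mirror descent (Lee et al., 2021) | × | zero-sum extensive-form |
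| IREG-PRM⁺, IRO-PRM⁺ (Anonymous, 2026) | ✓ | zero-sum matrix |
| IR-PCFR⁺ (Sullins & Kash, 2026) | ✓ | zero-sum extensive-form with full reach |
| **This paper** | ✓ | **advice-neutral $n$-player extensive-form** |

**Swap regret.** Playing the fixed point of a learned deviation is classical (Hart & Mas-Colell, 2000; Gordon et al., 2008). Farina & Pipis (2023) made it efficient for linear deviations in extensive form. Fast swap-regret learners typically stabilize the fixed point through multiplicative stability (Chen & Peng, 2020; Anagnostides et al., 2022c). Our damping is borrowed from PageRank, whose stability was analyzed by Ng et al. (2001). Paes Leme et al. (2024) showed that symmetric no-swap-regret self-play is near equilibrium in most rounds of generic symmetric zero-sum games.

**Geometry of correlated equilibria.** The certificates in Proposition 5.3 are a special kind of dual vector in the sense of Nau & McCardle (1990) and Myerson (1997). Viossat (2006) introduced pre-tight games as a generalization of zero-sum normal-form games. Viossat (2008) proved that having a unique correlated equilibrium is an open property. That result does not cover game trees with unreached information sets, where equilibria are typically not unique. Theorem 5.4 treats all two-player trees, using a genericity argument in the spirit of Kreps & Wilson (1982).

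## 3 Preliminaries

**Games in sequence form.** Player $i\in\{1,\dots,n\}$ chooses $x_i$ from a polytope $\mathcal X_i\subset\mathbb R^{d_i}$ that lies in a hyperplane $\langle e_i,\cdot\rangle=1$. Let $\mathcal C_i$ be the cone generated by $\mathcal X_i$, and let $\mathcal X=\prod_i\mathcal X_i$. The payoff $U_i$ is multilinear, so $U_i(x)=\langle u_i(x),x_i\rangle$ for a utility vector $u_i(x)$ that depends only on $x_{-i}$. In round $t$, the players choose $x^t$ and player $i$ observes $u_i^t=u_i(x^t)$.

In a normal-form game, $\mathcal X_i$ is a simplex and $e_i=\mathbf 1$. In an extensive-form game with perfect recall, $\mathcal X_i$ is the sequence-form polytope (von Stengel, 1996), $e_i$ indicates the empty sequence, and

$$U_i(x)=\langle\theta_i,\Psi(x)\rangle,\qquad \Psi_\ell(x)=c_\ell\prod_j x_j[s_j(\ell)].$$

Here $\ell$ ranges over the set $Z$ of leaves, $\theta_i\in\mathbb R^Z$ lists the payoffs, $c_\ell>0$ is the chance probability, and $s_j(\ell)$ is the sequence of player $j$ leading to $\ell$. We call $\Psi(x)$ the outcome distribution.

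**Nash equilibrium and regret.** The Nash gap is

$$\operatorname{Gap}(x)=\sum_i\max_{b\in\mathcal X_i}\langle u_i(x),b-x_i\rangle .$$

It is continuous and nonnegative, and its zero set is the set $\mathcal X^\star$ of Nash equilibria.

Let $\mathcal D_i$ be the set of matrices $M$ that vanish on $(\operatorname{span}\mathcal X_i)^\perp$ and satisfy $x+Mx\in\mathcal X_i$ for all $x\in\mathcal X_i$. It is a polytope containing $0$, so the cone $\mathcal K_i$ that it generates is polyhedral. Since $\langle e_i,x\rangle=1$ on $\mathcal X_i$, every affine self-map of $\mathcal X_i$, including every constant map, has the form $x\mapsto x+Mx$ with $M\in\mathcal D_i$.

For a distribution $\mu$ on $\mathcal X$, define

$$\operatorname{Ext}_i(\mu)=\max_{b\in\mathcal X_i}\mathbb E_\mu\langle u_i(x),b-x_i\rangle,\qquad \operatorname{Lin}_i(\mu)=\max_{M\in\mathcal D_i}\mathbb E_\mu\langle u_i(x),Mx_i\rangle .$$

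Then $\operatorname{Lin}_i\ge\max\{0,\operatorname{Ext}_i\}$. Let $\mu_T$ be the empirical distribution of $x^1,\dots,x^T$. The external and linear-swap regrets are $\operatorname{Reg}_i(T)=T\operatorname{Ext}_i(\mu_T)$ and $\operatorname{Swap}_i(T)=T\operatorname{Lin}_i(\mu_T)$.

**The value of advice.** A distribution $\mu$ is a *linear correlated equilibrium* (LCE) if $\operatorname{Lin}_i(\mu)=0$ for all $i$ (Farina & Pipis, 2023). In normal form, these are the correlated equilibria. At an LCE, $-\operatorname{Ext}_i(\mu)\ge0$ is what player $i$ loses by playing her best fixed strategy instead of following the mediator.

**Definition 3.1.** A game is *advice-neutral* if $\operatorname{Ext}_i(\mu)=0$ for every LCE $\mu$ and every player $i$.

**Other notation.** Norms are Euclidean, and Frobenius for matrices. We write $\Pi_{\mathcal C}$ for the projection onto a closed convex cone $\mathcal C$, and $[a]_+=\max\{a,0\}$. For $q\in\mathcal C_i\setminus\{0\}$, let $N(q)=q/\langle e_i,q\rangle\in\mathcal X_i$.

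## 4 Two-Layer Predictive RM⁺ Dynamics

Section 4.1 defines the learner of one player, whose index we omit. Section 4.2 specifies its predictions.

### 4.1 Common learner update

The learner uses two operations. The *equal-norm shift* $\gamma(q,m)$, defined for $q\in\mathcal C\setminus\{0\}$, solves

$$\|\Pi_{\mathcal C}(q+m-\gamma e)\|=\|q\|.\tag{1}$$

The *damped fixed point* $x=\pi(z,M,\beta)$, defined for $z\in\mathcal X$, $M\in\mathcal K$ and $\beta>0$, solves

$$\beta(x-z)=Mx,\qquad x\in\mathcal X.\tag{2}$$

We also set $\pi(z,0,0)=z$.

**Proposition 4.1.** *Equation (1) has the unique solution $\gamma=\max_{x\in\mathcal X}\big(\langle q+m,x\rangle-\|q\|\,\|x\|\big)$. Equation (2) also has a unique solution. There is a constant $c$, depending only on $\mathcal X$, such that for $\beta>0$,*

$$\|\pi(z,M,\beta)-\pi(z',M',\beta')\|\le c\left(\|z-z'\|+\frac{\|M-M'\|+|\beta-\beta'|}{\beta}\right).\tag{3}$$

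The state consists of a regret vector $q^t\in\mathcal C$, a strategy $\tilde z^t\in\mathcal X$, a regret matrix $S^t\in\mathcal K$, and a damping weight $\beta_t\ge0$. Initially $q^1=0$, $S^1=0$, $\beta_1=0$, and $\tilde z^1$ is arbitrary. In round $t$, the learner receives a predicted utility $\hat m^t$ and a predicted strategy $\hat x^t\in\mathcal X$.

**NextStrategy.** If $q^t\ne0$, set

$$m^t=\hat m^t,\quad w^t=q^t+m^t-\gamma(q^t,m^t)e,\quad p^t=\Pi_{\mathcal C}w^t,\quad z^t=N(p^t).\tag{4}$$

If $q^t=0$, set $m^t=w^t=p^t=0$ and $z^t=\tilde z^t$. Let $\hat R^t=\hat m^t(\hat x^t)^{\mathsf T}$ if $\beta_t>0$, and $\hat R^t=0$ otherwise. Play

$$x^t=\pi(z^t,P^t,\beta_t),\qquad\text{where } P^t=\Pi_{\mathcal K}(S^t+\hat R^t).\tag{5}$$

**UpdateRegret.** After observing $u^t$, set

$$g^t=(u^t-m^t)-\langle u^t-m^t,z^t\rangle e,\qquad q^{t+1}=\Pi_{\mathcal C}(w^t+g^t).\tag{6}$$

Let $\tilde z^{t+1}=N(q^{t+1})$ if $q^{t+1}\neq0$, and $\tilde z^{t+1}=z^t$ otherwise. With $R^t=u^t(x^t)^{\mathsf T}$, set

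$$S^{t+1}=\Pi_{\mathcal K}(S^t+R^t),\qquad \beta_{t+1}^2=\beta_t^2+\|R^t-\hat R^t\|^2.\tag{7}$$

If $\beta_t=0$, all earlier $R^\tau$ vanish. Then $S^t=P^t=0$, so (5) is well defined.

On a simplex, the first layer, (4) and (6), is exactly the learner analyzed by Anonymous (2026). The second layer, (5) and (7), is predictive RM⁺ on the cone of linear deviations. By linear programming duality, $\mathcal K$ has an extended formulation of size polynomial in the game tree (see Farina & Pipis, 2023). A round therefore consists of a constant number of polynomial-size convex programs and linear systems, which we assume are solved exactly.

### 4.2 The two dynamics with extragradient and optimistic predictions

Both dynamics predict $\hat m_i^t=u_i(\hat x^t)$. Define the carried strategy $\tilde x_i^t=\pi(\tilde z_i^t,S_i^t,\beta_{i,t})$.

**Swap-IREG-PRM⁺** uses $\hat x^t=\tilde x^t$ and evaluates the utilities twice per round.

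**Swap-IRO-PRM⁺** uses $\hat x^t=x^{t-1}$, so each player needs only her own previous strategy and utility vector. The prediction in round 1 is discarded and can be arbitrary.

**Proposition 4.2 (Scale invariance and no regret).** *Multiplying each $U_i$ by its own positive constant leaves every played profile unchanged. Moreover, against arbitrary utility vectors and predicted utilities of norm at most $G$, the learner has $\operatorname{Swap}(T)\le c\,G\,T^{3/4}$, where $c$ depends only on its strategy set.*

Appendix C proves both propositions.

## 5 Last-Iterate Convergence Guarantees

Throughout this section, all players follow one of the two dynamics of Section 4.2.

### 5.1 Arbitrary games

Let $D_T=-\sum_i\operatorname{Reg}_i(T)$ be the players' total gain over their best fixed strategies in hindsight.

**Theorem 5.1.** *For every game and every choice of initial strategies, there is a constant $C$ such that, for all $T$,*

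$$\sum_{t=1}^T\operatorname{Gap}(x^t)^2+\sum_i\operatorname{Swap}_i(T)^2\le C\big(1+[D_T]_+\big)^{3/2}.\tag{8}$$

*In particular, either $\operatorname{dist}(x^t,\mathcal X^\star)\to0$, or $D_T\to\infty$ and $\operatorname{Swap}_i(T)=\mathcal O(D_T^{3/4})$ for every $i$.*

### 5.2 Advice-neutral games

**Theorem 5.2 (Last-iterate convergence).** *In every advice-neutral game, from any initial strategies,*

$$\sum_{t=1}^\infty\operatorname{Gap}(x^t)^2<\infty\qquad\text{and}\qquad\sup_T\operatorname{Swap}_i(T)<\infty\quad\text{for every } i.$$

*Consequently, $\operatorname{dist}(x^t,\mathcal X^\star)\to0$ and $\sum_{t\le T}\operatorname{Gap}(x^t)=\mathcal O(\sqrt T)$.*

The theorem assumes neither uniqueness nor full reach of equilibria. The players need not know that the game is advice-neutral.

### 5.3 Which games are advice-neutral?

**Proposition 5.3.** *A game is advice-neutral if and only if there are $b_i\in\mathcal X_i$ and $M_i\in\mathcal K_i$ with*

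$$\sum_i\langle u_i(x),\,b_i-x_i+M_ix_i\rangle\ge0\qquad\text{for all }x\in\mathcal X.\tag{9}$$

*The following games are advice-neutral.*

1. *Games satisfying the weighted Minty condition: for some $b\in\mathcal X$ and weights $\omega_i>0$, we have $\sum_i\omega_i\langle u_i(x),b_i-x_i\rangle\ge0$ for all $x$. These include all two-player zero-sum extensive-form games.*
2. *Pre-tight normal-form games. In these games, every correlated equilibrium makes every incentive constraint bind whose target action is used in some correlated equilibrium.*
3. *Finite repetitions, with observed actions and summed payoffs, of a normal-form game whose correlated equilibria all give each player her maximin value.*

The next theorem shows that the class has nonempty interior on every two-player tree.

**Theorem 5.4 (Robustness of zero-sum games).** *Fix a two-player game tree with perfect recall. For Lebesgue-almost every $\theta\in\mathbb R^Z$, the zero-sum game $(\theta,-\theta)$ has a neighborhood in $\mathbb R^Z\times\mathbb R^Z$ in which every game is advice-neutral and has a unique Nash outcome distribution. In each of these games, $\Psi(x^t)$ converges to that distribution.*

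The damped fixed point also has a computational consequence. It turns (9) into an ordinary Minty condition in a larger space, where the algorithm of Anagnostides et al. (2025) applies.

**Corollary 5.5.** *Given an advice-neutral extensive-form game with rational data and any number of players, a profile with Nash gap at most $\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

### 5.4 Proof sketch of Theorems 5.1 and 5.2

The full proofs are in Appendix A. Appendix B proves the results of Section 5.3.

**(1) The cost of damping.** Without damping, the played strategy would satisfy Blackwell's condition $\langle P^t,R^t\rangle=0$. Equation (2) gives instead

$$\langle P^t,R^t\rangle=\beta_t\langle u^t,x^t-z^t\rangle.$$

The first layer has small external regret. Hence the terms $\langle u^t,x^t-z^t\rangle$, summed over rounds and players, are at most $D_T+\mathcal O(\Theta_T)$, where $\Theta_T$ is the sum of all regret norms $\|q_i^{T+1}\|$ and damping weights $\beta_{i,T+1}$.

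**(2) Self-bounding.** By (3), the same quantity bounds the squared path length of play. The path length bounds the squared prediction errors, which in turn bound $\Theta_T^2$. Thus $\Theta_T^2\le C(1+[D_T]_++\Theta_T)$, and (8) follows. As in Anonymous (2026), no constant has to be small.

**(3) Advice-neutrality.** A polyhedral error bound gives $D_T\le H\sum_i\operatorname{Swap}_i(T)$. Together with (8), this yields $D_T\le C(1+[D_T]_+)^{3/4}$, so $D_T$ is bounded above.

## 6 A Separating Example

Let $B_\epsilon$ be the Rock–Paper–Scissors matrix with payoff $1$ for a win, $-1$ for a loss, and $\epsilon\in(-1,1)$ for a tie. For $0<\eta<1$, let

$$A_\eta=\begin{pmatrix}\eta B_{1/2}&v\\-v^{\mathsf T}&0\end{pmatrix},\qquad v=(2,1,1)^{\mathsf T}.$$

A square matrix $A$ defines a symmetric game in which a player facing $y$ has utility vector $Ay$. In the game $A_\eta$, the two payoffs always sum to $0$ or $\eta$.

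**Proposition 6.1.**

*(a) Every finite repetition of $B_\epsilon$ is advice-neutral. The game $A_\eta$ is advice-neutral and violates the weighted Minty condition.*

*(b) For all sufficiently small $\eta$, run IREG-PRM⁺ or IRO-PRM⁺ on $A_\eta$ from uniform strategies and zero regrets. In every round $t\ge3$, each played strategy is at distance at least $1/50$ from the unique equilibrium strategy.*

The proof is in Appendix D. By Theorem 5.2, both two-layer dynamics converge in these games.

Tuning the step size of the Euclidean extragradient method does not make this equilibrium stable either. On symmetric perturbations within the equilibrium support, the utility map has eigenvalues $\eta(\frac12\pm i\sqrt3)$. A step of size $h/\eta$ therefore multiplies the squared distance to equilibrium by

$$1+h-\tfrac94h^2+\tfrac{13}4h^3+\tfrac{169}{16}h^4,$$

which exceeds $1$ for every $h>0$.

## 7 Conclusion

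Last-iterate convergence of parameter-free regret matching does not require a nonnegative sum of external regrets. With a second layer for linear deviations, it suffices that advice has no value at any linear correlated equilibrium. This holds for a class of multiplayer extensive-form games that strictly contains the weighted Minty class.

Several questions remain. We prove no rate for the last iterate, and our constants depend on the game and the initialization. Theorem 5.4 excludes a null set, which may contain specific structured games. Finally, each round requires projections onto $\mathcal K$. It is open whether updates local to information sets can give the same guarantee.

## A Proofs for Theorems 5.1 and 5.2

### A.1 Additional notation

For one player, write

$$\rho_t=\|q^t\|,\qquad E^t=R^t-\hat R^t,\qquad a_t=\langle u^t,x^t-z^t\rangle.$$

Let $\delta_t=\langle m^t,z^t\rangle-\gamma(q^t,m^t)$ if $q^t\ne0$, and $\delta_t=0$ otherwise. We read $0/0$ as $0$. The letter $c$ denotes constants that depend only on the strategy sets.

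The projection $\Pi$ onto a closed convex cone is nonexpansive. For all vectors $v,g$ and every $k$ in the cone,

$$\text{(P1)}\ \ \langle v,\Pi v\rangle=\|\Pi v\|^2,\qquad\text{(P2)}\ \ \langle v,k\rangle\le\langle\Pi v,k\rangle,\qquad\text{(P3)}\ \ \|\Pi(v+g)\|\le\|\Pi v+g\|.$$

The first two are the optimality conditions of the projection. With $k=\Pi(v+g)$, they give $\|k\|^2=\langle v+g,k\rangle\le\langle\Pi v+g,k\rangle$, which implies (P3).

### A.2 Proof of Theorem 5.1

We use one lemma for each layer. Both hold for arbitrary utilities and predictions. The first extends simplex estimates of Zhang et al. (2025) and Anonymous (2026) to polytopes.

**Lemma A.1 (First layer).** *We have $\delta_t\ge0$, and:*

*(a) $0\le\rho_{t+1}^2-\rho_t^2\le\|g^t\|^2$;*

*(b) $\sum_{t\le T}\big(\langle u^t,b-z^t\rangle+\delta_t\big)\le c\,\rho_{T+1}$ for every strategy $b$;*

*(c) $\|z^t-\tilde z^t\|^2\le c\,\delta_t/\rho_t$ and $\|\tilde z^{t+1}-z^t\|^2\le c\,(\rho_{t+1}-\rho_t)/\rho_{t+1}$.*

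**Lemma A.2 (Second layer).**

*(a) $\|S^{t+1}\|^2+\|P^t-S^t\|^2\le\|S^t\|^2+2\beta_ta_t+\|E^t\|^2$;*

*(b) $\langle u^t,Mx^t\rangle\le\langle S^{t+1}-S^t,M\rangle$ for every $M\in\mathcal D$.*

The $2n$ sequences $(\rho_{i,t})_t$ and $(\beta_{i,t})_t$ are nondecreasing. Let $\kappa>0$ be the smallest positive value that any of them takes, or $1$ if there is none. Below, $C$ denotes constants that depend only on the game and $\kappa$. Define

$$\Theta_T=\sum_i(\rho_{i,T+1}+\beta_{i,T+1}),\qquad \Lambda_T=\sum_{t\le T}\big(\|x^t-\tilde x^t\|^2+\|\tilde x^{t+1}-x^t\|^2\big),$$

$$Y_T=\sum_i\left[\frac{\|S_i^{T+1}\|^2}{2\beta_{i,T+1}}+\sum_{t\le T}\left(\frac{\|P_i^t-S_i^t\|^2}{2\beta_{i,t+1}}+\delta_{i,t}\right)\right].$$

**Step 1: $Y_T\le D_T+C\Theta_T$.** Fix a player, and suppose $\beta_{t+1}>0$. Divide Lemma A.2(a) by $2\beta_{t+1}$. Since $\beta_t\le\beta_{t+1}$ and $\|E^t\|^2=\beta_{t+1}^2-\beta_t^2$,

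$$\frac{\|S^{t+1}\|^2}{2\beta_{t+1}}+\frac{\|P^t-S^t\|^2}{2\beta_{t+1}}\le\frac{\|S^t\|^2}{2\beta_t}+\frac{\beta_t}{\beta_{t+1}}a_t+(\beta_{t+1}-\beta_t).$$

We have $(\beta_t/\beta_{t+1})a_t\le a_t+|a_t|(\beta_{t+1}-\beta_t)/\kappa$, and $|a_t|\le C$. In rounds with $\beta_{t+1}=0$, the quantities $S^t$, $P^t$, $S^{t+1}$ and $a_t$ all vanish. Summing over $t$ gives

$$\frac{\|S^{T+1}\|^2}{2\beta_{T+1}}+\sum_{t\le T}\frac{\|P^t-S^t\|^2}{2\beta_{t+1}}\le\sum_{t\le T}a_t+C\beta_{T+1}.$$

Let $b$ be a best fixed strategy in hindsight. By Lemma A.1(b),

$$\sum_{t\le T}a_t=\sum_{t\le T}\langle u^t,x^t-b\rangle+\sum_{t\le T}\langle u^t,b-z^t\rangle\le-\operatorname{Reg}(T)+c\rho_{T+1}-\sum_{t\le T}\delta_t .$$

Combine the last two displays and sum over the players.

**Step 2: $\Lambda_T\le C(Y_T+\Theta_T)$.** Fix a player. Nonexpansiveness gives $\|S^{t+1}-P^t\|\le\|E^t\|$, and (7) gives $\beta_{t+1}-\beta_t\le\|E^t\|$. Hence (3) yields

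$$\|x^t-\tilde x^t\|^2\le c\|z^t-\tilde z^t\|^2+c\,\frac{\|P^t-S^t\|^2}{\beta_t^2},\qquad \|\tilde x^{t+1}-x^t\|^2\le c\|\tilde z^{t+1}-z^t\|^2+c\,\frac{\|E^t\|^2}{\beta_{t+1}^2}.$$

These bounds also hold when a denominator is zero, because $\pi(z,0,0)=z$.

By Lemma A.1(c), the terms involving $z$ sum to at most $C(\sum_{t\le T}\delta_t+\rho_{T+1})$. If $\beta_t>0$, then $\beta_t\ge\kappa$ and $\beta_{t+1}\le\beta_t+C$, so $1/\beta_t^2\le C/\beta_{t+1}$. Finally, $\|E^t\|^2/\beta_{t+1}^2\le2(\beta_{t+1}-\beta_t)/\kappa$. Summing over rounds and players proves the claim.

**Step 3: $\Theta_T^2\le C(1+\Lambda_T)$.** The maps $x\mapsto u_i(x)$ and $x\mapsto u_i(x)x_i^{\mathsf T}$ are bounded and Lipschitz on $\mathcal X$. Thus $\|g_i^t\|\le C\|x^t-\hat x^t\|$ whenever $\rho_{i,t}>0$, and $\|E_i^t\|\le C\|x^t-\hat x^t\|$ whenever $\beta_{i,t}>0$. The first positive value of $\rho_i$ or $\beta_i$ is at most $C$. By Lemma A.1(a) and (7),

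$$\rho_{i,T+1}^2+\beta_{i,T+1}^2\le C+C\sum_{t=2}^T\|x^t-\hat x^t\|^2.$$

Under either prediction, $\|x^t-\hat x^t\|\le\|x^t-\tilde x^t\|+\|\tilde x^t-x^{t-1}\|$. So the last sum is at most $2\Lambda_T$.

**Step 4: Conclusion.** Put $\Delta=1+[D_T]_+$. Steps 1–3 give $\Theta_T^2\le C(\Delta+\Theta_T)$. Hence $\Theta_T\le C\Delta^{1/2}$, and Step 1 gives $Y_T\le C\Delta$. For each player,

$$\|S^{T+1}\|^2+\sum_{t\le T}\|P^t-S^t\|^2\le2\beta_{T+1}Y_T\le C\Delta^{3/2}.$$

Also $\sum_{t\le T}\|S^{t+1}-P^t\|^2\le\beta_{T+1}^2\le C\Delta$. Therefore $\sum_{t\le T}\|S^{t+1}-S^t\|^2\le C\Delta^{3/2}$.

The set $\mathcal D_i$ is bounded and contains the constant deviations. Applying Lemma A.2(b) in a single round, and then summed over rounds, gives

$$\operatorname{Gap}(x^t)\le c\sum_i\|S_i^{t+1}-S_i^t\|,\qquad \operatorname{Swap}_i(T)\le c\|S_i^{T+1}\|.\tag{10}$$

This proves (8).

If $D_T\not\to\infty$, the right side of (8) is bounded along a subsequence. Then $\sum_t\operatorname{Gap}(x^t)^2<\infty$, so every accumulation point of $(x^t)$ has zero gap. By compactness, $\operatorname{dist}(x^t,\mathcal X^\star)\to0$. ∎

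### A.3 Proof of Theorem 5.2

**Lemma A.3.** *In an advice-neutral game, there is $H<\infty$ such that $-\sum_i\operatorname{Ext}_i(\mu)\le H\sum_i\operatorname{Lin}_i(\mu)$ for every distribution $\mu$ on $\mathcal X$.*

Apply the lemma to $\mu_T$ and use (8):

$$D_T\le H\sum_i\operatorname{Swap}_i(T)\le C\big(1+[D_T]_+\big)^{3/4}.$$

Thus $\sup_TD_T<\infty$, and the left side of (8) is bounded in $T$. Convergence to $\mathcal X^\star$ follows from Theorem 5.1. The bound on the cumulative gap follows from the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Lemma A.1

Omit the index $t$, and write $q^+$ and $\rho_+$ for the next values. In both branches of the update, $p=\Pi_{\mathcal C}w$, $\|p\|=\rho$, $\langle g,p\rangle=0$, and

$$w+g=q+u-\langle u,z\rangle e+\delta e.\tag{11}$$

If $q\ne0$, then (P1) and $\|p\|=\|q\|$ give

$$\delta\,\langle e,p\rangle=\langle m-\gamma e,p\rangle=\langle w-q,p\rangle=\|p\|^2-\langle q,p\rangle=\tfrac12\|p-q\|^2.\tag{12}$$

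In particular, $\delta\ge0$.

(a) By (P3), $\rho_+^2\le\|p+g\|^2=\rho^2+\|g\|^2$. By (P2) and (P1), $\langle q^+,p\rangle\ge\langle w+g,p\rangle=\rho^2$. Hence

$$0\le\|q^+-p\|^2\le\rho_+^2-\rho^2.\tag{13}$$

(b) By (P2) and (11), $\langle q^+,b\rangle\ge\langle q,b\rangle+\langle u,b-z\rangle+\delta$. Sum over rounds and use $q^1=0$.

(c) For nonzero $v,v'\in\mathcal C$,

$$N(v)-N(v')=\frac{v-v'-\langle e,v-v'\rangle N(v')}{\langle e,v\rangle},\qquad \langle e,v\rangle=\frac{\|v\|}{\|N(v)\|}.$$

So $\|N(v)-N(v')\|\le c\|v-v'\|/\|v\|$. Suppose $q\ne0$. The first bound follows from this inequality with $(v,v')=(p,q)$, together with (12) and $\langle e,p\rangle\le c\rho$. The second follows with $(v,v')=(q^+,p)$, together with (13).

If $q=0$, then $z=\tilde z$. In that case either $q^+=0$ and the carried strategy does not move, or $(\rho_+-\rho)/\rho_+=1$ and the second bound holds because $\mathcal X$ is bounded. ∎

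### A.5 Proof of Lemma A.2

(a) By (2), $\langle P,R\rangle=\langle u,Px\rangle=\beta a$. By (P1), $\langle P,\hat R\rangle=\|P\|^2-\langle P,S\rangle$. Using (P3),

$$\|S^+\|^2\le\|P+E\|^2=\|P\|^2+2\beta a-2\langle P,\hat R\rangle+\|E\|^2=\|S\|^2-\|P-S\|^2+2\beta a+\|E\|^2.$$

(b) Apply (P2) with $v=S+R$ and $k=M$, and note that $\langle R,M\rangle=\langle u,Mx\rangle$. ∎

### A.6 Proof of Lemma A.3

The integrands defining $\operatorname{Ext}_i$ and $\operatorname{Lin}_i$ are affine in each $x_j$. Their expectations are therefore unchanged if each $x_j$ is replaced by an independent random vertex with mean $x_j$. So it suffices to consider $\mu$ in the finite-dimensional simplex of distributions over vertex profiles.

On this simplex, $f=\sum_i\operatorname{Lin}_i$ is a maximum of finitely many linear functions. The set $\{f\le0\}$ is the set of LCEs, and it is nonempty because a Nash equilibrium exists. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence every $\mu$ is within distance $H'f(\mu)$ of an LCE, for a constant $H'$. The function $-\sum_i\operatorname{Ext}_i$ is Lipschitz and vanishes at every LCE. The lemma follows. ∎

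## B Proofs for Section 5.3

### B.1 Proof of Proposition 5.3

Suppose (9) holds, and let $\mu$ be an LCE. Each $\mathbb E_\mu\langle u_i,M_ix_i\rangle$ is nonpositive, so taking expectations in (9) gives $\sum_i\operatorname{Ext}_i(\mu)\ge0$. Every summand is nonpositive, so all of them vanish.

Conversely, in an advice-neutral game, Lemma A.3 says that

$$\min_\mu\ \max_{b_i\in\mathcal X_i,\ M_i\in H\mathcal D_i}\ \mathbb E_\mu\sum_i\langle u_i(x),b_i-x_i+M_ix_i\rangle\ge0,$$

where $\mu$ ranges over distributions on vertex profiles. The minimax theorem gives a pair $(b,M)$ satisfying (9) at all vertex profiles, and hence on all of $\mathcal X$.

*Class 1.* Rescale the weights so that every $\omega_i\ge1$, and take $M_ix=(\omega_i-1)(b_i-x)$ on $\mathcal X_i$. In a two-player zero-sum game, any equilibrium $b$ satisfies the weighted Minty condition with equal weights.

*Class 2.* Fix an action $b_i$ that is used in some correlated equilibrium. At any correlated equilibrium $\mu$, the constraint for switching from each action to $b_i$ binds. Summing these constraints shows that always playing $b_i$ earns the equilibrium payoff. Thus $\operatorname{Ext}_i(\mu)=0$.

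*Class 3.* Let $v_i$ be the maximin value of the stage game. In the $k$-fold repetition, a fixed strategy guarantees $kv_i$. It suffices to show that every LCE $\mu$, taken over pure plans, pays exactly $kv_i$. We use induction on $k$; the case $k=1$ is the hypothesis.

Let $a$ be a first-period action profile of positive probability. Applying a linear deviation only in the subgame after $a$ is a linear deviation of the whole game. Hence the conditional law of the continuation plans is an LCE of that subgame, and it pays $(k-1)v_i$.

Now consider the deviation that, when $a_i$ is recommended in period one, plays $b_i$ instead and then repeats a maximin strategy. It is linear: it removes the coordinates of $x_i$ at and below $a_i$, and adds $x_i[a_i]$ times a fixed vector. It earns at least $(k-1)v_i$ after period one, so it cannot gain in period one. The first-period marginal of $\mu$ is therefore a correlated equilibrium of the stage game, and it pays $v_i$. ∎

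### B.2 Proof of Theorem 5.4

Write $(x,y)$ for a profile.

**Step 1: The exceptional set.** Fix faces $F_1\subseteq\mathcal X_1$ and $F_2\subseteq\mathcal X_2$, with direction spaces $L_1$ and $L_2$. All points in the relative interior of $F_i$ have the same support, and it contains the support of every point of $F_i$. Let $Z^\circ$ be the set of leaves reached by a pair of relative interior points.

Write $\bar x$ for the restriction of $x$ to the prefixes of the sequences $s_1(\ell)$ with $\ell\in Z^\circ$. Define $\bar y$, $\bar F_i$ and $\bar L_i$ in the same way. On $\operatorname{span}F_1\times\operatorname{span}F_2$, the map $\Psi$ vanishes outside $Z^\circ$ and depends only on $(\bar x,\bar y)$. We keep the symbols $\Psi$ and $U_i$ for the induced bilinear maps.

On $\mathcal M=\operatorname{relint}\bar F_1\times\operatorname{relint}\bar F_2$, the map $\Psi$ is an immersion. Indeed, every action in a retained sequence is taken at some node $h$ on the path to a leaf in $Z^\circ$. Its behavioral probability is the probability of reaching the corresponding child of $h$, divided by the positive probability of reaching $h$. Both probabilities are sums of coordinates of $\Psi$. Products of these ratios recover $(\bar x,\bar y)$, so $\Psi$ has a smooth left inverse.

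It follows that $(w,\theta)\mapsto D\Psi(w)^{\mathsf T}\theta$ is a submersion on $\mathcal M\times\mathbb R^Z$. By the parametric transversality theorem, for almost every $\theta$, all critical points of $\langle\theta,\Psi\rangle$ on $\mathcal M$ are nondegenerate. Discard the exceptional $\theta$ for each of the finitely many pairs of faces.

**Step 2: The zero-sum game.** Fix a remaining $\theta$, and let $U=\langle\theta,\Psi\rangle$. By strict complementarity (Goldman & Tucker, 1956), every matrix game has an equilibrium in which a pure strategy has positive probability exactly when it is a best response. Apply this to the game on vertices, and let $(x^\star,y^\star)$ be the resulting profile. Let $F_1$ be the face of best responses to $y^\star$, and $F_2$ the face of best responses to $x^\star$. Then $x^\star\in\operatorname{relint}F_1$, $y^\star\in\operatorname{relint}F_2$, and

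$$U(x^\star,y)-U(x,y^\star)>0\qquad\text{whenever }(x,y)\notin F_1\times F_2.\tag{14}$$

The point $(\bar x^\star,\bar y^\star)$ is critical for $U$ on $\mathcal M$, so its Hessian is nonsingular. This Hessian has zero diagonal blocks, and its off-diagonal block is $U$ restricted to $\bar L_1\times\bar L_2$. Therefore $\dim\bar L_1=\dim\bar L_2$, and $U$ is a nondegenerate pairing of these two spaces. Both spaces may be zero.

**Step 3: A certificate for nearby games.** Let $(\theta_1,\theta_2)$ be close to $(\theta,-\theta)$. Then $U_1$ and $U_2$ are still nondegenerate on $\bar L_1\times\bar L_2$. Hence there are unique points $\bar x'\in\operatorname{aff}\bar F_1$ and $\bar y'\in\operatorname{aff}\bar F_2$, and a unique linear map $W:\bar L_1\to\bar L_1$, such that for all $\xi\in\bar L_1$ and $\zeta\in\bar L_2$,

$$U_1(\xi,\bar y')=0,\qquad U_2(\bar x',\zeta)=0,\qquad U_1(W\xi,\zeta)=-U_2(\xi,\zeta).\tag{15}$$

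They depend continuously on the payoffs. At $(\theta,-\theta)$, they equal $\bar x^\star$, $\bar y^\star$ and the identity.

Fix linear right inverses $J_i:\bar L_i\to L_i$ of the restriction maps, and let $Q$ be the orthogonal projection onto $\operatorname{aff}F_1$. Define

$$x'=x^\star+J_1(\bar x'-\bar x^\star),\qquad y'=y^\star+J_2(\bar y'-\bar y^\star),\qquad \varphi(x)=x'+2J_1(I-W)\big(\overline{Qx}-\bar x'\big).$$

The affine map $\varphi$ takes values in $\operatorname{aff}F_1$. As the payoffs approach $(\theta,-\theta)$, it tends to the constant $x^\star$ uniformly on $\mathcal X_1$. In a small enough neighborhood, therefore, $\varphi(\mathcal X_1)\subseteq F_1$, $x'\in\operatorname{relint}F_1$, and $y'\in\operatorname{relint}F_2$. Put

$$G(x,y)=U_1(x'-x,y)+U_1(\varphi(x)-x,y)+2U_2(x,y'-y).\tag{16}$$

This is the left side of (9) with $b=(x',y')$, $M_1x=\varphi(x)-x$, and $M_2y=y'-y$.

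For $(x,y)\in F_1\times F_2$, let $\xi=\bar x-\bar x'$ and $\zeta=\bar y-\bar y'$. The vector $x'-x+\varphi(x)-x$ lies in $L_1$ and restricts to $-2W\xi$. By (15),

$$G(x,y)=-2U_1(W\xi,\bar y'+\zeta)-2U_2(\bar x'+\xi,\zeta)=0.$$

At the payoffs $(\theta,-\theta)$, the function $G$ is twice the expression in (14). So it is positive at each of the finitely many vertex pairs outside $F_1\times F_2$, and by continuity it stays positive there for nearby payoffs. Since $G$ is affine in each argument, $G\ge0$ everywhere, with equality only on $F_1\times F_2$. By Proposition 5.3, the game is advice-neutral.

**Step 4: Uniqueness of the outcome.** At a Nash equilibrium $(x,y)$, all three terms in (16) are nonpositive. Hence they all vanish, and $(x,y)\in F_1\times F_2$. In particular, $x'$ is a best response to $y$. Because $x'\in\operatorname{relint}F_1$, we get $U_1(\xi,\bar y)=0$ for all $\xi\in\bar L_1$, so $\bar y=\bar y'$. In the same way, $\bar x=\bar x'$. All Nash equilibria therefore have the same outcome distribution. Theorem 5.2 and the continuity of $\Psi$ complete the proof. ∎

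### B.3 Proof of Corollary 5.5

We use the main theorem of Anagnostides et al. (2025), in the following special case. Let $\mathcal W$ be a polytope with an explicit rational extended formulation. Let $F$ be a map on $\mathcal W$ that can be evaluated in polynomial time and whose norm and Lipschitz constant are at most $L$. Suppose some $w^\star\in\mathcal W$ satisfies the Minty condition $\langle F(w),w^\star-w\rangle\ge0$ for all $w\in\mathcal W$. Then a point $w$ with $\max_{w'\in\mathcal W}\langle F(w),w'-w\rangle\le\varepsilon$ can be found in time polynomial in the description of $\mathcal W$, $\log L$, and $\log(1/\varepsilon)$.

The solutions of (9), together with the auxiliary variables describing the cones $\mathcal K_i$, form a nonempty polyhedron of polynomial dimension. Condition (9) contributes one inequality per vertex profile, and every inequality has polynomial encoding length. Hence some solution has all entries bounded by a number $R=2^{\mathrm{poly}}$ that is computable from the input size.

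Let $\mathcal W$ consist of all $w=(z_i,M_i)_i$ with $z_i\in\mathcal X_i$, $M_i\in\mathcal K_i$, and all entries of $M_i$ in $[-R,R]$. Put

$$x_i=\pi(z_i,M_i,1),\qquad F(w)=\big(u_i(x),\,u_i(x)x_i^{\mathsf T}\big)_i.$$

Evaluating $F$ requires one linear system per player. By (3), we can take $L=2^{\mathrm{poly}}$. Indeed, the constant in (3) comes from comparing the Euclidean norm with a norm whose unit ball has vertices in $\{0,\pm1\}^{d_i}$ (Appendix C).

Since $x_i=z_i+M_ix_i$,

$$\langle F(w),w'-w\rangle=\sum_i\langle u_i(x),\,z_i'-x_i+M_i'x_i\rangle.$$

A solution of (9) therefore satisfies the Minty condition, and the cited algorithm applies. Taking $M'=0$ and maximizing over $z'$ shows that its output has $\operatorname{Gap}(x)\le\varepsilon$. ∎

## C Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** By (P1) and (P2), $\|\Pi_{\mathcal C}v\|=\max_{x\in\mathcal X}[\langle v,x\rangle]_+/\|x\|$. Since $\|q\|>0$ and $\langle e,x\rangle=1$ on $\mathcal X$, Equation (1) is equivalent to

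$$\max_{x\in\mathcal X}\big(\langle q+m,x\rangle-\gamma-\|q\|\,\|x\|\big)=0.$$

This proves the first claim.

Let $L=\operatorname{span}(\mathcal X-\mathcal X)$, and let $|\cdot|$ be the norm on $L$ with unit ball $\mathcal X-\mathcal X$. Write $M=\lambda(W-I)$ with $\lambda\ge0$ and $W\mathcal X\subseteq\mathcal X$. Then $W$ maps the unit ball into itself, so $|Wv|\le|v|$ on $L$. Equation (2) reads

$$x=\frac{\beta z+\lambda Wx}{\beta+\lambda}.$$

The right side is a contraction of $\mathcal X$, so there is exactly one solution. Moreover,

$$|(\beta I-M)v|\ge(\beta+\lambda)|v|-\lambda|Wv|\ge\beta|v|\qquad(v\in L).$$

If $x=\pi(z,M,\beta)$ and $x'=\pi(z',M',\beta')$, subtracting their defining equations gives

$$(\beta I-M)(x-x')=\beta(z-z')+(\beta-\beta')(z'-x')+(M-M')x'.$$

All three terms on the right lie in $L$. Inequality (3) follows from the last two displays, the boundedness of $\mathcal X$, and the equivalence of norms on $L$. ∎

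**Proof of Proposition 4.2.** Suppose $U_i$ is multiplied by $\lambda_i>0$. The maps $\gamma$, $\Pi_{\mathcal C}$ and $\Pi_{\mathcal K}$ are positively homogeneous of degree one. Also $N(\lambda q)=N(q)$ and $\pi(z,\lambda M,\lambda\beta)=\pi(z,M,\beta)$. By induction on $t$, the quantities $q_i^t$, $S_i^t$ and $\beta_{i,t}$ are multiplied by $\lambda_i$, the same branches are taken, and all strategies are unchanged.

For the regret bound, $\|E^t\|\le cG$ and $|a_t|\le cG$, so $\beta_{T+1}\le cG\sqrt T$. Summing Lemma A.2(a) gives

$$\|S^{T+1}\|^2\le\beta_{T+1}^2+2\sum_{t\le T}\beta_ta_t\le cG^2T^{3/2}.$$

Now apply the second inequality in (10), which uses only Lemma A.2(b). ∎

## D Proof of Proposition 6.1

**(a)** Write $(B_\epsilon)_{ab}=f(a-b\bmod 3)$, where $f(0)=\epsilon$, $f(1)=1$ and $f(2)=-1$. Consider

$$\chi(k)=(1+\epsilon)\big(f(k+1)-f(k)\big)+(1-\epsilon)\big(f(k-1)-f(k)\big).$$

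Its values at $k=0,1,2$ are $0$, $-(3+\epsilon^2)$ and $3+\epsilon^2$. Hence $\chi(a-b)+\chi(b-a)=0$ at every action profile.

Under a correlated equilibrium $\mu$, the expectation of this sum is a positive combination of all twelve deviation gains. Each gain is nonpositive, so all of them vanish. Thus $B_\epsilon$ maps each row and each column of $\mu$ to a multiple of $\mathbf 1$. The matrix $B_\epsilon$ preserves $\operatorname{span}\mathbf 1$ and $\mathbf 1^\perp$, and it is invertible on the latter. So $\mu$ is uniform. It pays $\epsilon/3$, which is the maximin value, and Class 3 of Proposition 5.3 applies.

In $A_\eta$, action 1 strictly dominates action 4. The only correlated equilibrium is therefore the Nash equilibrium in which both players use $z^\star=(\frac13,\frac13,\frac13,0)$, and the game is advice-neutral. The uniform distribution on $(1,1)$, $(2,2)$ and $(3,3)$ pays each player $\eta/2$, while every fixed action earns at most $\eta/6$ against it. Taking expectations under this distribution refutes the weighted Minty condition.

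**(b)** IREG-PRM⁺ and IRO-PRM⁺ consist of (4) and (6), with $z^t$ played. By symmetry, both players always have the same state. The predictions are $A_\eta\tilde z^t$ and $A_\eta z^{t-1}$, respectively. All constants in $\mathcal O(\cdot)$ below are absolute.

Round 1 gives $q^2=(v/4+\eta\mathbf 1/32,\,0)$. For small $\eta$, we thus have $0.6<\rho_2<0.62$, and $\rho_t>0.6$ for all $t\ge2$.

We use the following observation. Suppose $q\neq0$, $q_4=0$, and $m_4\le\min_{j\le3}m_j$. Then

$$\min_{j\le3}m_j\le\gamma\le\max_{j\le3}m_j,$$

since otherwise the norm in (1) would strictly increase or decrease. In particular, $p_4=0$. The hypothesis on $m$ holds for $m=u^1$. It also holds for $m=A_\eta z$ whenever $z_4=0$, because the first three coordinates are then $\mathcal O(\eta)$ and the fourth is at most $-1$.

In round 2, we therefore have $z_4^2=0$. By (12), $\delta_2\le2\rho_2^2/(2\|p^2\|_1)\le\rho_2<0.62$. By (11),

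$$q^3=\big(v/4+\delta_2\mathbf 1+\mathcal O(\eta),\,0\big).$$

Its coordinates sum to less than $2.9$, and the first two differ by $1/4+\mathcal O(\eta)$. Writing $\xi^t=\tilde z^t-z^\star$, we obtain $\|\xi^3\|>1/20$.

Let $t\ge3$, and assume inductively that $q_4^t=z_4^{t-1}=0$. Put $h=\eta/\|q^t\|_1\le2\eta$. The observation gives $z_4^t=0$ and $\|p^t-q^t\|=\mathcal O(\eta)$. Hence $z^t-\tilde z^t=\mathcal O(h)$, and (12) gives $\delta_t=\mathcal O(\eta h)$. By (11), $q_4^{t+1}=0$, which continues the induction. On the first three coordinates,

$$\frac{q^{t+1}}{\|q^t\|_1}=\Big[\tilde z^t+hB_{1/2}\,\xi^t-\tfrac h2\|\xi^t\|^2\,\mathbf 1+\mathcal O(h^2)\Big]_+,$$

with the positive part taken coordinatewise. In particular, $\xi^{t+1}-\xi^t=\mathcal O(h)$.

If $\|\xi^t\|\le1/20$, no coordinate is clipped. Normalizing, and using $\langle\xi,B_{1/2}\xi\rangle=\frac12\|\xi\|^2$, we get

$$\|\xi^{t+1}\|^2=\|\xi^t\|^2+h\|\xi^t\|^2+3h\|\xi^t\|^4+\mathcal O(h^2).$$

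For small $\eta$, the norm therefore increases whenever $1/40\le\|\xi^t\|\le1/20$. It also cannot fall from above $1/20$ to below $1/40$ in one step. Hence $\|\xi^t\|\ge1/40$ for all $t\ge3$, and

$$\|z^t-z^\star\|\ge\tfrac1{40}-\mathcal O(\eta)\ge\tfrac1{50}.\qquad∎$$
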